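\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\range}{Ran}
\DeclareMathOperator{\domain}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ud}{u^\dagger}
\newcommand{\xd}{\xi^\dagger}
\newcommand{\wdag}{w^\dagger}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Which Regularisation Terms Benefit from a Source Condition?}
\author{Claude}
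\date{Autonomous unpublished manuscript}
\subjclass[2010]{47A52; 49N45; 65J20}
\keywords{Tikhonov regularisation; source conditions; converse results; Baire category}

\begin{abstract}
We characterise the convex regularisation terms for which a source condition of order $\nu$ implies a given H\"older rate in the symmetric Bregman distance for every injective forward operator. For $\nu<1/2$ the criterion is convexity of power type up to a term of finite rank. If it fails, then for a generic compact operator no parameter choice attains the rate. For $\nu>1/2$, densely defined terms and the standard parameter choice, the criterion is smoothness inside an explicit approach region. If a densely defined term is not continuous, then no source condition of any order guarantees a H\"older rate above the linear one, whatever the parameter choice. We also disprove the higher order rates that have been stated for $\ell^p$- and $L^p$-regularisation under such conditions.
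\end{abstract}

\maketitle

\section{Introduction}

Error estimates for Tikhonov regularisation
\begin{equation}\label{eq:tik}
u_\alpha^\delta=\argmin_u\Bigl(\frac12\norm{Fu-v^\delta}^2+\alpha\cR(u)\Bigr)
\end{equation}
with a convex term $\cR$ and data satisfying $\norm{v^\delta-F\ud}\le\delta$ rest on two kinds of assumptions. One relates the true solution $\ud$ to the operator $F$, and the other concerns the shape of $\cR$. On Hilbert spaces, the simplest assumption of the first kind is the source condition
\begin{equation}\label{eq:source}
\xd=(F^*F)^\nu\omega\in\partial\cR(\ud).
\end{equation}
For $\nu=1/2$ it gives a Bregman distance of order $\delta$ for every $\cR$, as Burger and Osher~\cite{BO} showed. The case $\nu=1$ is due to Resmerita~\cite{Res}, and fractional exponents were treated by Grasmair~\cite{Gra20}. He obtained rates $\delta^\kappa$ for $\alpha\sim\delta^{2-\kappa}$, where $\kappa=2\nu$ if $\nu\le1/2$ and $\cR$ is arbitrary, and
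\begin{equation}\label{eq:known}
\begin{aligned}
\kappa&=\frac{2\nu p}{p-1+2\nu}&&\text{if $\nu\le1/2$ and $\cR$ is $p$-convex,}\\
\kappa&=\frac{2\nu q}{1+2\nu q-2\nu}&&\text{if $1/2\le\nu\le1$ and $\cR$ is $q$-coconvex.}
\end{aligned}
\end{equation}
These two properties mean that Bregman distances locally dominate $\norm{u_1-u_2}^p$ and $\norm{\xi_1-\xi_2}^q$, respectively, where $\xi_i\in\partial\cR(u_i)$. Convexity and smoothness of power type play a similar role for higher order rates in Banach spaces~\cite{Hei,NHHKT,Gra13,SH}.

There is also a converse theory, developed in~\cite{Neu} for the quadratic case and in~\cite{Fle,HKM,Mil} for convex terms. It keeps $F$ fixed and deduces from a rate some regularity of $\ud$ relative to $F$, typically a variational inequality. It thus addresses assumptions of the first kind. The corresponding question for the second kind does not seem to have been asked: what must $\cR$ look like if~\eqref{eq:source} alone is to imply a given rate, whatever the operator?

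\subsection{Summary of results}

Let $U$ be a real, separable, infinite dimensional Hilbert space, and let $\cR\colon U\to[0,+\infty]$ be convex and lower semi-continuous with bounded sub-level sets. Throughout, we fix a point $\ud$ that does not minimise $\cR$ and a sub-gradient $\xd\in\partial\cR(\ud)$. By $\cF_\nu$ we denote the class of injective bounded linear operators $F$ from $U$ to a Hilbert space such that $\xd\in\range(F^*F)^\nu$.

We say that the order $\nu$ \emph{guarantees the rate $\delta^\kappa$} if, for every $F\in\cF_\nu$, the choice $\alpha=\delta^{2-\kappa}$ yields a symmetric Bregman distance of order $O(\delta^\kappa)$. The constant may depend on $F$. The next statement collects Theorems~\ref{th:low} and~\ref{th:high} and Corollary~\ref{co:void}.

\begin{theorem}
The guaranteed rates are determined as follows.
\begin{itemize}
\item Let $0<\nu<1/2$ and $1<p<\infty$. The rate $\delta^{2\nu p/(p-1+2\nu)}$ is guaranteed if and only if $\cR$ is essentially $p$-convex (Definition~\ref{de:convex}). Otherwise, for a generic compact operator, no parameter choice attains it.
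\item Let $\nu>1/2$ and $1<\kappa<2$, and let $\domain\cR$ be dense. The rate $\delta^\kappa$ is guaranteed if and only if $\cR$ is $(\frac{\kappa}{2-\kappa},\nu)$-smooth (Definition~\ref{de:smooth}).
\item Let $\domain\cR$ be dense and different from $U$. For every $\nu>1/2$ there is a compact $F\in\cF_\nu$ for which no parameter choice attains any rate $\delta^\kappa$ with $\kappa>1$.
\end{itemize}
\end{theorem}

Both criteria are strictly weaker than the hypotheses in~\eqref{eq:known}. This leads to improved rates, for instance for Huber regularisation. In the other direction, Theorem~\ref{th:lp} gives counterexamples to the higher order norm rates in~\cite[Secs.~6.1,~6.2]{Gra20}. The general theorems of that paper are not affected.

\section{Mathematical preliminaries}

We centre the functional at $\ud$ and write
\[
J(h):=\cR(\ud+h)-\cR(\ud),\qquad G(h):=J(h)-\inner{\xd}{h}\ge0.
\]
Thus $G(h)$ is the Bregman distance from $\ud$ to $\ud+h$. The conjugate $J^*$ is non-negative and vanishes exactly on $\partial\cR(\ud)$. We fix some $\bar h$ with $J(\bar h)<0$.

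Given an injective operator $F$, a parameter $\alpha>0$ and noise $z=v^\delta-F\ud$, put
\[
h:=u_\alpha^\delta-\ud,\qquad w:=(z-Fh)/\alpha.
\]
The optimality condition for~\eqref{eq:tik} is $F^*w\in\partial J(h)$, and the symmetric Bregman distance is
\begin{equation}\label{eq:D}
\D=\D_F(\alpha,z):=\inner{F^*w-\xd}{h}=G(h)+J^*(F^*w).
\end{equation}
The worst case error of every parameter choice, even one that knows $\ud$, is at least
\[
E_F(\delta):=\sup_{\norm z\le\delta}\ \inf_{\alpha>0}\D_F(\alpha,z).
\]
The symmetric distance is needed for such lower bounds. Indeed, if $\cR$ is one-homogeneous and $\alpha$ is large, then $u_\alpha^\delta=0$ and $G(h)=0$.

We write $P_H$ for the orthogonal projection onto $H$, and $C$ for constants that may change from line to line.

\subsection{A lower bound for the error}

For injective $F$ and $\delta\ge0$ let
\[
m(\delta):=\max\{-J(k):\norm{Fk}\le\delta\},
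\]
choose a maximiser $h_\delta$, and put $z_\delta:=Fh_\delta$. The function $m$ is concave, non-decreasing and bounded, with $m(0)=0$ and $m(\delta)>0$ for $\delta>0$. With the right derivative $m'$ we define $d_F(\delta):=m(\delta)-\delta m'(\delta)$. Then
\begin{equation}\label{eq:int}
\frac{m(a)}{a}-\frac{m(b)}{b}=\int_a^b\frac{d_F(s)}{s^2}\,ds\qquad\text{for }0<a<b.
\end{equation}
Testing the conjugate in~\eqref{eq:D} with $h_\delta$ gives
\begin{equation}\label{eq:flem}
\D_F(\alpha,z)\ge m(\delta)-\delta\norm w\qquad\text{for all }\alpha,\ z,\ \delta.
\end{equation}
This inequality is taken from the proof of~\cite[Thm.~9]{Fle}. Our use of~\eqref{eq:int} is related to the equivalences in~\cite[Thm.~3]{Mil}.

\begin{lemma}\label{le:lower}
Let $\alpha,\delta>0$. Assume that $z=z_\delta$, or that $z=0$ and $\delta<\alpha\norm w$. Then $\norm w\le m'(\delta)$ and $\D_F(\alpha,z)\ge d_F(\delta)$. In particular, $E_F\ge d_F$.
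\end{lemma}

\begin{proof}
The optimality condition and the concavity of $m$ imply that
\[
\inner{w}{z_\delta-Fh}\le J(h_\delta)-J(h)\le m(\norm{Fh})-m(\delta)\le m'(\delta)(\norm{Fh}-\delta).
\]
In the first case, the left hand side equals $\alpha\norm w^2$, and $\norm{Fh}-\delta\le\alpha\norm w$. In the second case, it is at least $\norm w(\alpha\norm w-\delta)$, and $\norm{Fh}=\alpha\norm w$. Either way $\norm w\le m'(\delta)$, and~\eqref{eq:flem} completes the proof.
\end{proof}

\subsection{A space of operators}

As in the uniform boundedness principle, we will remove the dependence of the constants on $F$ by a category argument. Let $X_\nu$ be the set of pairs $(F,\omega)$, where $F\colon U\to U$ is compact, self-adjoint and positive semi-definite, and $F^{2\nu}\omega=\xd$. Positive powers are norm continuous, so $X_\nu$ is a closed subset of $L(U)\times U$ and hence a complete metric space. The word \emph{generic} refers to this space.

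We call a pair \emph{injective} if $F$ is injective, in which case $F\in\cF_\nu$. We call it \emph{finite} if $F$ has finite rank and $\omega\in\range F$.

\begin{lemma}\label{le:dense}
The injective pairs form a dense $G_\delta$ set, and the finite pairs are dense.
\end{lemma}

\begin{proof}
Let $(x_j)$ be dense in $U$. A self-adjoint $F$ is injective if and only if $\operatorname{dist}(x_j,\range F)<1/n$ for all $j,n$, and each of these conditions is open.

For the density statements we keep $\omega$ and perturb $B=F^{2\nu}$. If $K\ge0$ is compact with kernel $\R\omega$, then $B+\varepsilon K$ is injective and maps $\omega$ to $\xd\neq0$. Next, let $P_n\to I$ strongly be orthogonal projections of finite rank that fix $B^{1/2}\omega$. Then $B_n=B^{1/2}P_nB^{1/2}\to B$ in norm and $B_n\omega=\xd$. With $H=\range B_n+\R\omega$, the operator $B_n+\frac1nP_{H\cap\omega^\perp}$ has range $H$ and maps $\omega$ to $\xd$.
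\end{proof}

The next lemma provides the two perturbations on which the converse results are based. The first moves $F^{-2}\xd$, and the second inserts a small singular value.

\begin{lemma}\label{le:pert}
Let $O\subset X_\nu$ be open and $(F_0,\omega_0)\in O$ finite. Let $H_0=\range F_0$ and define $\eta_0\in H_0$ by $F_0^2\eta_0=\xd$. There is $\rho\in(0,1/4)$ such that the following holds for every finite dimensional space $H\supset H_0$.
\begin{enumerate}
\item[(a)] If $\eta\in H$ and $\norm{\eta-\eta_0}\le\rho$, then some $(F,\omega)\in O$ satisfies $\range F=H$, $F^2\eta=\xd$, and $F\ge\rho$ on $H$.
\item[(b)] If $0<\sigma\le\rho$ and $e\in H$ is a unit vector with $\norm{P_{H_0}e}\le\rho$ and $\abs{\inner{\xd}{e}}\le\rho\sigma^{2\nu}$, then some $(F,\omega)\in O$ satisfies $\range F=H$, $Fe=\sigma e$, and $F\ge\rho$ on $H\cap e^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s>0$ so small that $F_0\ge s$ on $H_0$ and that $O$ contains all pairs with $\norm{F-F_0}\le2s$ and $\norm{\omega-\omega_0}\le s$. Let $\rho\le s/2$. We construct all operators on $H$, extend them by zero, and take $\omega=F^{-2\nu}\xd\in H$. Put $F_1=F_0+s(P_H-P_{H_0})$, so that $F_1^{-2\nu}\xd=\omega_0$.

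(a) A suitable multiple $S$ of an orthogonal reflection satisfies $S\eta=F_1^2(\eta_0-\eta)$ and $\norm S\le\rho\norm{F_0}^2/\norm\eta$. For small $\rho$, the spectrum of $F_1^2+S$ lies in $[s^2/4,2\norm{F_0}^2]$. Let $F=(F_1^2+S)^{1/2}$. Approximating $x^{1/2}$ and $x^{-\nu}$ by polynomials on this interval, we see that $\norm{F-F_1}$ and $\norm{\omega-\omega_0}$ tend to zero with $\rho$, uniformly in $H$ and $\eta$.

(b) Let $f$ be the normalisation of $e-P_{H_0}e$. Then $\norm{e-f}\le2\rho$, so a plane rotation $Q$ with $\norm{Q-I}\le2\rho$ maps $f$ to $e$. Put
\[
F=Q\bigl(F_1+(\sigma-s)P_{\R f}\bigr)Q^*.
\]
Then $Fe=\sigma e$, $F\ge s$ on $H\cap e^\perp$, and $\norm{F-F_0}\le s+4\rho\norm{F_0}$. Moreover,
\[
\omega=QF_1^{-2\nu}(I-P_{\R f})Q^*\xd+\sigma^{-2\nu}\inner{\xd}{e}e.
\]
Since $f\perp\xd$, we get $\norm{\omega-\omega_0}\le\rho(2s^{-2\nu}\norm{\xd}+2\norm{\omega_0}+1)$. Hence $(F,\omega)\in O$ if $\rho$ is small.
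\end{proof}

\section{Lower order rates}

For $\nu<1/2$, the relevant property is an inequality of G{\aa}rding type.

\begin{definition}\label{de:convex}
Let $1<p<\infty$. We call $\cR$ \emph{essentially $p$-convex} at $(\ud,\xd)$ if there are $C>0$ and an orthogonal projection $P$ of finite rank such that
\begin{equation}\label{eq:garding}
\norm h^p\le C\bigl(G(h)+\abs{\inner{\xd}{h}}+\norm{Ph}^p\bigr)\qquad\text{whenever }\norm h\le1.
\end{equation}
\end{definition}

Since $G(h/M)\le G(h)$ for $M\ge1$, the inequality extends to every bounded set, with a different constant.

\begin{theorem}\label{th:low}
Let $0<\nu<1/2$, $1<p<\infty$, and $\kappa=2\nu p/(p-1+2\nu)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cR$ is essentially $p$-convex.
\item[(ii)] For every $F\in\cF_\nu$, the choice $\alpha\sim\delta^{2-\kappa}$ gives, uniformly for $\norm z\le\delta$,
\[
\D_F(\alpha,z)\lesssim\delta^\kappa\qquad\text{and}\qquad\norm{u_\alpha^\delta-\ud}\lesssim\delta^{\kappa/p}.
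\]
\item[(iii)] The injective pairs with $E_F(\delta)=O(\delta^\kappa)$ form a non-meagre subset of $X_\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We refine the argument of~\cite[Thm.~10]{Gra20}. As $J(h)\le\delta^2/(2\alpha)$, the errors $h$ remain bounded. Because $\range F^*$ is dense, we can approximate an orthonormal basis of $\range P$ by elements of $\range F^*$. This gives $\norm{Ph}\le\varepsilon\norm h+C_\varepsilon\norm{Fh}$ for every $\varepsilon>0$. With $S:=\D+\abs{\inner{\xd}{h}}$, inequality~\eqref{eq:garding} therefore implies
\begin{equation}\label{eq:normbound}
\norm h\le C\bigl(S^{1/p}+\norm{Fh}\bigr).
\end{equation}
From $\D=\frac1\alpha\inner{z-Fh}{Fh}-\inner{\xd}{h}$ we obtain
\[
S+\frac{\norm{Fh}^2}{2\alpha}\le\frac{\delta^2}{2\alpha}+2\abs{\inner{\xd}{h}}.
\]
The interpolation inequality $\abs{\inner{\xd}{h}}\le\norm\omega\norm{Fh}^{2\nu}\norm h^{1-2\nu}$ (see~\cite[Cor.~6]{Gra20}), the bound~\eqref{eq:normbound} and Young's inequality yield
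\begin{align*}
2\abs{\inner{\xd}{h}}&\le C\norm{Fh}^{2\nu}S^{\frac{1-2\nu}{p}}+C\norm{Fh}\\
&\le\frac S2+C\norm{Fh}^\kappa\le\frac S2+\frac{\norm{Fh}^2}{4\alpha}+C\alpha^{\frac{\kappa}{2-\kappa}}.
\end{align*}
Here we have used that $\kappa<1$ and that $Fh$ is bounded. Thus $S\lesssim\delta^\kappa$ and $\norm{Fh}\lesssim\delta$, and the norm rate follows from~\eqref{eq:normbound}.

(ii)$\Rightarrow$(iii). This follows from Lemma~\ref{le:dense} and Baire's theorem.

(iii)$\Rightarrow$(i). If $E_F(\delta)=O(\delta^\kappa)$, then Lemma~\ref{le:lower} and~\eqref{eq:int} give $m(\delta)=O(\delta^\kappa)$. As $m$ is bounded, the pair belongs to one of the closed sets
\[
Y_N:=\bigl\{(F,\omega)\in X_\nu:-J(k)\le N\norm{Fk}^\kappa\text{ for all }k\in U\bigr\},\qquad N\in\N.
\]
Hence some $Y_N$ has non-empty interior $O$. Choose a finite pair in $O$, and take $H_0$ and $\rho$ from Lemma~\ref{le:pert}.

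Suppose that~\eqref{eq:garding} fails for $P=P_{H_0}$. Then there are $k_n$ with $0<\norm{k_n}\le1$ and
\[
G(k_n)+\abs{\inner{\xd}{k_n}}+\norm{Pk_n}^p\le\tau_n:=\norm{k_n}^p/n.
\]
Put $h_n=\frac12k_n+\tau_n\bar h/\abs{J(\bar h)}$ and $r_n=\norm{h_n}$. For large $n$, convexity gives $J(h_n)\le-\tau_n/2$, and so $t_n:=-\inner{\xd}{h_n}$ satisfies $\tau_n/2\le t_n\le C\tau_n$. Since $\tau_n\le\norm{k_n}/n$, we have $r_n/\norm{k_n}\to1/2$, $Ph_n/r_n\to0$ and
\[
\sigma_n:=\bigl(t_n/(\rho r_n)\bigr)^{1/(2\nu)}\to0.
\]
For large $n$, Lemma~\ref{le:pert}(b) with $e=h_n/r_n$ provides a pair in $Y_N$ such that $Fh_n=\sigma_nh_n$. Consequently
\[
\frac{\tau_n}{2}\le N(\sigma_nr_n)^\kappa\le C\tau_n\Bigl(\frac{\tau_n}{r_n^p}\Bigr)^{\frac{1-2\nu}{p-1+2\nu}}.
\]
This is impossible, because $\tau_n/r_n^p\to0$.
\end{proof}

\begin{remark}\label{re:low}
Using $\norm h\le C$ in place of~\eqref{eq:normbound}, the first part of the proof gives the basic rate $\delta^{2\nu}$ of~\cite{Gra20} for every $\cR$. If $\cR$ is not essentially $p$-convex for any $p$, then the theorem, applied with $p=2,3,\dots$, shows that a generic operator admits no better exponent.

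The idea of letting $F$ control the directions in which $\cR$ grows too slowly is familiar from sparse regularisation~\cite{GHS}, and also appears in~\cite{Val}.
\end{remark}

\section{Higher order rates}

For $\nu>1/2$, we need upper bounds for $G$, but only on one side of the hyperplane $(\xd)^\perp$.

\begin{definition}\label{de:smooth}
Let $\beta>1$. For $1/2<\nu<1$ put
\[
\theta:=1-\frac{(\beta-1)(1-\nu)}{2\nu-1}<1.
\]
We call $\cR$ \emph{$(\beta,\nu)$-smooth} at $(\ud,\xd)$ if there are $c,C>0$ such that
\[
G(h)\le Ct^\beta\qquad\text{whenever }t:=-\inner{\xd}{h}\in(0,c]\text{ and }\norm h\le ct^\theta.
\]
For $\nu\ge1$, we call $\cR$ \emph{$(\beta,\nu)$-smooth} if $G(-t\eta)=O(t^\beta)$ as $t\downarrow0$ for every $\eta$ with $\inner{\xd}{\eta}>0$.
\end{definition}

Thus $\ud$ is approached along rays if $\nu\ge1$, and through increasingly tangential regions as $\nu$ decreases to $1/2$.

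\begin{theorem}\label{th:high}
Let $\domain\cR$ be dense, $\nu>1/2$, $1<\kappa<2$, and $\beta=\kappa/(2-\kappa)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cR$ is $(\beta,\nu)$-smooth.
\item[(ii)] For every $F\in\cF_\nu$ there is $C>0$ such that $\D_F(\alpha,z)\le\norm z^2/\alpha+C\alpha^\beta$ for all $\alpha$ and $z$.
\item[(iii)] For every compact $F\in\cF_\nu$ we have $\sup_{\norm z\le\delta}\D_F(\delta^{2-\kappa},z)=O(\delta^\kappa)$.
\end{enumerate}
\end{theorem}

For the proof, let $\wdag\in\overline{\range F}$ be the solution of $F^*\wdag=\xd$, and define
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_F(\alpha)&:=\min_k\Bigl(G(k)+\frac{\norm{Fk+\alpha\wdag}^2}{2\alpha}\Bigr)\\
&=\frac\alpha2\norm{\wdag}^2+\min_k\Bigl(J(k)+\frac{\norm{Fk}^2}{2\alpha}\Bigr).
\end{aligned}
\end{equation}
Comparison with elements $k$ such that $Fk\approx-\alpha\wdag$ goes back to~\cite{Res,Hei}, and the last minimum is the negative of the defect studied in~\cite{HKM}. Clearly $\Phi_F(\alpha)\le\frac\alpha2\norm{\wdag}^2$. On $X_\nu$ we have $\wdag=F^{2\nu-1}\omega$, and the last minimum may be restricted to the bounded set $\{J\le0\}$. Hence $\Phi_F(\alpha)$ is continuous on $X_\nu$ for fixed $\alpha$.

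We will also use the following observation. If $\xi$ and $\eta$ belong to a finite dimensional space $H$ and $\inner\xi\eta>0$, then
\begin{equation}\label{eq:A}
A:=\frac{\inner{\xi}{\cdot\,}}{\inner\xi\eta}\,\xi+P_{H\cap\eta^\perp}
\end{equation}
is positive definite on $H$ and satisfies $A\eta=\xi$.

\begin{lemma}\label{le:geometry}
If $\cR$ is $(\beta,\nu)$-smooth, then $\Phi_F(\alpha)=O(\alpha^\beta)$ for every $F\in\cF_\nu$. Conversely, if this estimate holds for all injective pairs in $X_\nu$, then $\cR$ is $(\beta,\nu)$-smooth.
\end{lemma}

\begin{proof}
Let $\cR$ be $(\beta,\nu)$-smooth. If $\nu\ge1$, then $\wdag=F\eta$ with $\inner{\xd}{\eta}=\norm{\wdag}^2>0$, and $\Phi_F(\alpha)\le G(-\alpha\eta)$. If $\nu<1$, let $\Pi_\sigma$ be the spectral projection of $F^*F$ for $(\sigma^2,\infty)$, and put $\eta_\sigma=(F^*F)^{\nu-1}\Pi_\sigma\omega$. Then
\[
\norm{\eta_\sigma}\le\sigma^{2\nu-2}\norm\omega,\qquad\norm{F\eta_\sigma-\wdag}\le\sigma^{2\nu-1}\norm\omega,
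\]
and $\inner{\xd}{\eta_\sigma}\to\norm{\wdag}^2$ as $\sigma\to0$. Choose $\sigma=L\alpha^{(\beta-1)/(4\nu-2)}$ and $k=-\alpha\eta_\sigma$, so that $\norm k\le L^{2\nu-2}\norm\omega\alpha^\theta$. If $L$ is large enough, then $k$ lies in the region of Definition~\ref{de:smooth} for all small $\alpha$. Both terms in the first line of~\eqref{eq:Phi} are then $O(\alpha^\beta)$.

For the converse, consider the closed sets
\[
Z_{N,\beta}:=\{(F,\omega)\in X_\nu:\Phi_F(\alpha)\le N\alpha^\beta\text{ for }0<\alpha\le1\},\qquad N\in\N.
\]
They cover a dense $G_\delta$ set, so the union of their interiors is dense. Let $(F_0,\omega_0)$ be any finite pair in the interior $O$ of some $Z_{N,\beta}$, and take $H_0$, $\eta_0$, $\rho$ from Lemma~\ref{le:pert}.

\emph{Step 1: smoothness in a cone.}
For small $\alpha$ put $K=\{G\le N\alpha^\beta\}$ and $\gamma=(2N\alpha^{\beta-1})^{1/2}$. Let $\zeta$ be any vector with $\inner{\zeta}{\cdot\,}\le\alpha$ on $K$. As $K$ is closed and convex and contains $0$, it is the intersection of all these half-spaces. In what follows, the constants and the required smallness of $\alpha$ do not depend on $\zeta$.

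Suppose that $(F,\omega)\in O$, $F^2\eta=\xd$ and $Fy=\zeta$. Then $\wdag=F\eta$. A minimiser $k$ in~\eqref{eq:Phi} belongs to $K$ and satisfies $\norm{F(k+\alpha\eta)}\le\alpha\gamma$. Since $-\alpha\inner\zeta\eta=\inner\zeta k-\inner{y}{F(k+\alpha\eta)}$, it follows that
\begin{equation}\label{eq:test}
-\inner\zeta\eta\le1+\gamma\norm y.
\end{equation}
For $\zeta\ne0$ we use Lemma~\ref{le:pert}(a) with $H=H_0+\R\zeta$ and $\eta=\eta_0-\rho\zeta/\norm\zeta$. We can take $\norm y\le\norm\zeta/\rho$, and as soon as $\gamma\le\rho^2/2$ we obtain
\begin{equation}\label{eq:cone}
\frac\rho2\norm\zeta\le1+\inner{\zeta}{\eta_0}.
\end{equation}
Thus $\inner{\zeta}{-\alpha\eta}\le\alpha$ whenever $\norm{\eta-\eta_0}\le\rho/2$. As $\zeta$ was arbitrary,
\begin{equation}\label{eq:ball}
G(-\alpha\eta)\le N\alpha^\beta\qquad\text{for }\norm{\eta-\eta_0}\le\rho/2\text{ and small }\alpha.
\end{equation}

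\emph{Step 2: the case $\nu\ge1$.}
The set $T=\{\eta:G(-t\eta)=O(t^\beta)\}$ is convex, and $\eta_0$ is an interior point by~\eqref{eq:ball}. The mapping $(F,\omega)\mapsto F^{2\nu-2}\omega$, where $F^0=I$, is continuous on $X_\nu$ and sends $(F_0,\omega_0)$ to $\eta_0$. Its image contains every $\eta$ with $\inner{\xd}{\eta}>0$, as one sees from the pair $(A^{1/2},A^{-\nu}\xd)$ with $A$ given by~\eqref{eq:A} for $\xi=\xd$. The admissible pairs $(F_0,\omega_0)$ are dense, so this open half-space lies in the interior of $\overline T$. Since $T$ is convex with non-empty interior, $T$ and $\overline T$ have the same interior, which proves the claim.

\emph{Step 3: the case $\nu<1$.}
Let $\zeta^\perp$ be the projection of $\zeta$ onto $(\xd)^\perp$. We claim that
\begin{equation}\label{eq:tangent}
\alpha^{\theta-1}\norm{\zeta^\perp}\le C_0\bigl(2+\inner{\zeta}{\eta_0}\bigr).
\end{equation}
By~\eqref{eq:cone} we may assume that $\zeta^\perp\neq0$. Define $\sigma$ by $\rho\sigma^{2\nu-1}=2\gamma$, so that $\sigma^{2\nu-2}$ is a constant multiple of $\alpha^{\theta-1}$. Put
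\[
e=\rho\sigma^{2\nu}\frac{\xd}{\norm{\xd}^2}-\frac\rho2\frac{\zeta^\perp}{\norm{\zeta^\perp}}+f,
\]
where $f\perp H_0+\R\zeta$ is chosen such that $\norm e=1$. For small $\alpha$, Lemma~\ref{le:pert}(b) applies with $H=H_0+\R\zeta+\R e$. For the resulting operator, the vectors $\eta=F^{-2}\xd$ and $y=F^{-1}\zeta$ in $H$ satisfy
\[
\norm{\eta-\rho\sigma^{2\nu-2}e}\le\frac{\norm{\xd}}{\rho^2},\qquad
\gamma\norm y\le\frac\rho2\sigma^{2\nu-2}\abs{\inner\zeta e}+\frac\gamma\rho\norm\zeta.
\]
Moreover, $\inner\zeta e=-\frac\rho2\norm{\zeta^\perp}+O(\sigma^{2\nu}\norm\zeta)$ and $\sigma^{4\nu-2}\le1$. Therefore~\eqref{eq:test} gives
\[
\frac{\rho^2}{4}\sigma^{2\nu-2}\norm{\zeta^\perp}\le1+C\norm\zeta,
\]
and~\eqref{eq:tangent} follows from~\eqref{eq:cone}.

If $k\perp\xd$ and $\norm k\le\alpha^\theta/C_0$, then~\eqref{eq:tangent} shows that $\inner{\zeta}{k-\alpha\eta_0}\le2\alpha$. Hence $\frac12(k-\alpha\eta_0)\in K$. Every $h$ with $t=-\inner{\xd}{h}>0$ can be written as $\frac12(k-\alpha\eta_0)$ with $\alpha=2t/\inner{\xd}{\eta_0}$ and $k=2h+\alpha\eta_0\perp\xd$. Since $\theta<1$, the bound on $\norm k$ holds if $t\le c$ and $\norm h\le ct^\theta$ with $c$ small enough.
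\end{proof}

It remains to pass from convergence rates to estimates for $\Phi_F$. The difficulty is that $\ud$ may have other sub-gradients, so that $w$ need not converge to $\wdag$. This is where the density of the domain enters.

\begin{lemma}\label{le:first}
Let $\domain\cR$ be dense, and assume that $E_F(\delta)=o(\delta)$ for all injective pairs in $X_\nu$. Then $\partial\cR(\ud)\subset\{\lambda\xd:\lambda\ge1\}$. Moreover, for each injective pair and each $\beta>1$, the estimate $d_F(\delta)=O(\delta^\beta)$ implies $\Phi_F(\alpha)=O(\alpha^\beta)$.
\end{lemma}

\begin{proof}
Write $\Xi=\partial\cR(\ud)$. For an injective pair, let $w_0\ne0$ be the element of minimal norm in $F^{-1}(\Xi)$. Choose $\alpha=\alpha(\delta)$ with $\D_F(\alpha,z_\delta)=o(\delta)$. By Lemma~\ref{le:lower}, and because $Fw_0\in\partial J(0)$, the corresponding $w$ satisfy
\[
\norm w\le m'(\delta)\le m(\delta)/\delta\le-\inner{w_0}{z_\delta/\delta}\le\norm{w_0}.
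\]
As $J^*(Fw)\to0$, all their weak cluster points belong to $F^{-1}(\Xi)$. It follows that
\begin{equation}\label{eq:limits}
w\to w_0,\qquad m(\delta)/\delta\to\norm{w_0},\qquad z_\delta/\delta\to-w_0/\norm{w_0},
\end{equation}
with convergence in norm. The monotonicity of $\partial J$ gives $\inner{w-w_0}{Fh}\ge0$, and thus $\D\ge\inner{\wdag-w_0}{\alpha w-z_\delta}$. In view of~\eqref{eq:limits}, this is compatible with $\D=o(\delta)$ only if
\begin{equation}\label{eq:thales}
\inner{\wdag-w_0}{w_0}\le0.
\end{equation}

Suppose that some $\xi'\in\Xi$ is not of the form $\lambda\xd$ with $\lambda\ge1$. We construct a pair that violates~\eqref{eq:thales}. The open set of all $\eta$ with $\inner{\xd}{\eta}>\max\{0,\inner{\xi'}{\eta}\}$ is non-empty, so it contains some $\eta'$ with $J(-\eta')<\infty$. The function $s(\eta)=\inf_{\xi\in\Xi}\inner\xi\eta$ is concave and upper semi-continuous, and
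\[
-J(-\eta)\le s(\eta)\le\inner{\xd}{\eta}.
\]
It is therefore finite and continuous on the segment from $-\bar h$ to $\eta'$, on which $\inner{\xd}{\cdot\,}$ is positive. The quotient $s/\inner{\xd}{\cdot\,}$ is positive at the first end point and less than one at the second. Hence $0<s(\eta_1)<\inner{\xd}{\eta_1}$ for some $\eta_1$.

Let $\xi_\varepsilon$ minimise $\inner{\xi}{\eta_1}+\frac\varepsilon2\norm\xi^2$ over $\Xi$, and put $\eta_\varepsilon=\eta_1+\varepsilon\xi_\varepsilon$. By optimality, $\inner{\xi_\varepsilon}{\eta_\varepsilon}=s(\eta_\varepsilon)$. The minimal values tend to $s(\eta_1)$ as $\varepsilon\to0$, so $\varepsilon\norm{\xi_\varepsilon}^2\to0$ and $\inner{\xi_\varepsilon}{\eta_1}\to s(\eta_1)$. For small $\varepsilon$ we thus have
\[
0<\inner{\xi_\varepsilon}{\eta_\varepsilon}<\inner{\xd}{\eta_\varepsilon}.
\]
By~\eqref{eq:A} there is a positive definite $A$ on the span of $\xd$, $\xi_\varepsilon$, $\eta_\varepsilon$ with $A\eta_\varepsilon=\xi_\varepsilon$. Extend $F=A^{1/2}$ by an injective, positive, compact operator on the orthogonal complement. This defines an injective pair. Whenever $Fx\in\Xi$, we have
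\[
\inner{x-F\eta_\varepsilon}{F\eta_\varepsilon}=\inner{Fx-\xi_\varepsilon}{\eta_\varepsilon}\ge0,
\]
so that $w_0=F\eta_\varepsilon$. For $x=\wdag$ the inequality is strict, contrary to~\eqref{eq:thales}. This proves the first claim.

Consequently $w_0=\wdag$ for every injective pair. Insert $k=h_\delta$ with $\delta=\alpha\norm{\wdag}$ in the second line of~\eqref{eq:Phi}. By~\eqref{eq:int} and~\eqref{eq:limits},
\[
\Phi_F(\alpha)\le\delta\norm{\wdag}-m(\delta)=\delta\int_0^\delta\frac{d_F(r)}{r^2}\,dr,
\]
and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}]
(i)$\Rightarrow$(ii). Put $y=w-\wdag$. Then $\D=\inner{y}{Fh}$ and $Fh=z-\alpha\wdag-\alpha y$. Since $F^*y\in\partial G(h)$ and $G\ge0$, we have $\inner{y}{Fk}\le G(k)+\D$ for all $k$. Therefore
\begin{align*}
\D&\le G(k)+\inner{y}{2Fh-Fk}\\
&=G(k)+2\inner yz-\inner{y}{Fk+2\alpha\wdag}-2\alpha\norm y^2\\
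&\le G(k)+\frac{\norm z^2}{\alpha}+\frac{\norm{Fk+2\alpha\wdag}^2}{4\alpha}.
\end{align*}
Thus $\D\le\norm z^2/\alpha+\Phi_F(2\alpha)$, and Lemma~\ref{le:geometry} applies.

(ii)$\Rightarrow$(iii). Insert $\alpha=\delta^{2-\kappa}$.

(iii)$\Rightarrow$(i). For every injective pair we have $E_F(\delta)=o(\delta)$ and $\D_F(\alpha,0)=O(\alpha^\beta)$. For $z=0$ and small $\alpha$, inequality~\eqref{eq:flem} gives $\norm w>m(1)/2$. Lemma~\ref{le:lower} then shows that $d_F(\alpha m(1)/2)=O(\alpha^\beta)$. Now apply Lemmas~\ref{le:first} and~\ref{le:geometry}.
\end{proof}

The same lemmas limit what other parameter choices can achieve.

\begin{corollary}\label{co:void}
Let $\domain\cR$ be dense and $\nu>1/2$.
\begin{enumerate}
\item[(a)] If $\kappa>1$ and $E_F(\delta)=O(\delta^\kappa)$ for all compact $F\in\cF_\nu$, then $\cR$ is $(\kappa,\nu)$-smooth.
\item[(b)] If for every compact $F\in\cF_\nu$ there is some $\kappa>1$ with $E_F(\delta)=O(\delta^\kappa)$, then $\cR$ is finite and continuous on all of $U$.
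\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, Lemmas~\ref{le:lower} and~\ref{le:first} give $\Phi_F(\alpha)=O(\alpha^\kappa)$ for every injective pair. Thus (a) follows from Lemma~\ref{le:geometry}. In case (b), the sets $Z_{N,1+1/N}$ cover the injective pairs, so one of them has an interior point. By~\eqref{eq:ball}, $\domain\cR$ has an interior point as well. A dense convex set with an interior point is the whole space, and a finite, convex, lower semi-continuous function on $U$ is continuous.
\end{proof}

\begin{remark}
Let $1/2<\nu\le1$ and $q>1$. If $G(h)\le C\norm h^{q/(q-1)}$ near zero, then $\cR$ is $(\beta,\nu)$-smooth with $\beta=q\nu/(1+\nu q-2\nu)$, and we recover the second exponent in~\eqref{eq:known}. Differentiability at $\ud$ is not required, though. The functional
\[
\cR(u)=\tfrac12\norm u^2+\max\{\norm u-1,0\},\qquad\norm{\ud}=1,\quad\xd=\ud,
\]
has several sub-gradients at $\ud$, so it is not $q$-coconvex for any $q$. Still, it is $(2\nu,\nu)$-smooth: here $\theta=\nu>1/2$, so $\ud$ is approached from within the unit ball. It therefore has the classical rate $\delta^{4\nu/(1+2\nu)}$.
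\end{remark}

\begin{remark}
Definition~\ref{de:smooth} is the same for all $\nu\ge1$. Hence the guaranteed rate saturates at $\nu=1$ for every densely defined $\cR$. For $1/2<\nu<1$, the boundedness of the sub-level sets forces $\theta\ge0$, which means that $\kappa\le2\nu$. The exponent $2\nu$, which is always guaranteed below $\nu=1/2$, thus becomes an upper bound above it.
\end{remark}

\section{Examples}

We revisit the regularisation terms discussed in~\cite{Gra20}. The following test will be useful. Assume that $G(sg)=O(s^a)$ as $s\downarrow0$ for every $g$ in some infinite dimensional subspace. Any such subspace contains a non-zero element of $\ker P\cap(\xd)^\perp$, so $\cR$ is not essentially $p$-convex for any $p<a$.

\subsection{$\ell^p$- and $L^p$-regularisation}

Let $\cR(u)=\frac1p\norm u_p^p$, either on $\ell^2(\N)$ with $1<p<2$ or on $L^2(0,1)$ with $p>2$. These terms are locally $\bar p$-convex with $\bar p=\max\{p,2\}$, so the order $\nu=1/2$ gives the norm rate $\delta^{1/\bar p}$. For $1/2<\nu\le1$, the larger exponents $p\nu/(p-1+2\nu)$ and $4\nu/(p+2\nu p)$, respectively, are stated in~\cite[Secs.~6.1,~6.2]{Gra20}.

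The argument given there uses the power type convexity of $\cR^*$. This holds in the norm of $\ell^{p_*}$ or $L^{p_*}$, with $p_*=p/(p-1)$, whereas coconvexity requires the stronger norm of $U$. Both functionals have dense, proper domains, so Corollary~\ref{co:void} excludes a guaranteed improvement in the symmetric Bregman distance. The norm rate does not improve either.

\begin{theorem}\label{th:lp}
In both cases there are $\ud$, $\xd\in\partial\cR(\ud)$ and a compact injective operator $F$ with $\xd\in\range(F^*F)^\nu$ for all $\nu>0$, such that no parameter choice achieves $\norm{u_\alpha^\delta-\ud}=O(\delta^a)$ for any $a>1/\bar p$.
\end{theorem}

\begin{proof}
Write $\chi_A$ for the indicator of $A$, normalised in $U$. Choose pairwise disjoint sets $A_j$, $B_j$, $j\ge1$, as follows. For $p<2$ they are singletons whose union has infinite complement, and we put
\[
n_j=(\chi_{A_j}+\chi_{B_j})/\sqrt2,\qquad g_j=(\chi_{A_j}-\chi_{B_j})/\sqrt2.
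\]
For $p>2$ they are intervals in $(0,1/2)$, and we put $n_j=\chi_{A_j}$ and $g_j=\chi_{B_j}$. Let $\ud=2^{-j}$ on the support of $n_j$, and $\ud=0$ elsewhere. Then $\xd=(\ud)^{p-1}=\sum_jb_jn_j$ with $0<b_j\le\sqrt2\,2^{-j(p-1)}$.

The partial derivatives of $\varphi_j(x_1,x_2)=\cR(\ud+x_1n_j+x_2g_j)$ satisfy $\partial_1\varphi_j\to b_j$ and $\partial_2\varphi_j=O(\abs{x_2}^{\bar p-1})$ as $(x_1,x_2)\to0$. Hence there is $c_j\in(0,1/2]$ such that
\begin{equation}\label{eq:slope}
\partial_2\varphi_j<\tfrac12r^{\bar p-1}\partial_1\varphi_j\qquad\text{if }0<r\le1\text{ and }\abs{x_1},\abs{x_2}\le c_jr.
\end{equation}
Put $r_j=c_j^{\,j}$ and $\sigma_j=r_j^{\bar p-1}$. Choose further sets $S_j$, disjoint from each other and from all previous sets, whose measures satisfy
\[
(\norm{\ud}_p+\norm{g_j}_p)\abs{S_j}^{1/2-1/p}\le\sigma_jr_j/2.
\]
They are large finite sets if $p<2$, and short intervals if $p>2$. On the space $H_j$ with orthonormal basis $n_j$, $g_j$, $\chi_{S_j}$ define
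\[
F(x_1,x_2,x_3)=\frac1j\bigl(x_1,\ x_1+\sigma_jx_2+x_3,\ \sigma_j(x_2-\sigma_jx_3)\bigr).
\]
On the orthogonal complement of $H=\bigoplus_jH_j$, let $F$ be any compact injective operator of that space into itself. Then $F$ is compact and injective.

The rows $(1,0,0)$ and $(1,\sigma_j,1)$ are orthogonal to the third row. Their span is thus invariant under $F^*F$, and it contains $n_j$. Their Gram matrix has determinant at least $1$ and trace at most $4$, so $F^*F\ge(2j)^{-2}$ on this span. Since $\sum_jb_j^2(2j)^{4\nu}<\infty$, all source conditions hold.

Now fix $j$, drop the index, and take the noise $z=rFg$, whose norm is at most $\delta_j:=2r^{\bar p}$. Let $u$ be the minimiser for an arbitrary $\alpha>0$. The projection $P_H$ averages over the chosen sets and sets all other values to zero. It does not increase $\cR$, commutes with $F$, and fixes the data. Hence $u\in H$, and the problem splits into its three dimensional blocks.

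Let $x=(x_1,x_2,x_3)$ be the component of $u-\ud$ in $H_j$. Since $\ud+rg$ fits the data exactly, $\norm u_p\le\norm{\ud}_p+\norm g_p$, and H\"older's inequality gives $\abs{x_3}\le\sigma r/2$. Suppose that $\norm x\le cr$. Then the scaled residual $y=j(z-Fx)$ satisfies
\[
y_2-y_1=\sigma(r-x_2)-x_3\ge0,\qquad y_3=\sigma(r-x_2+\sigma x_3)\ge0.
\]
The optimality conditions for $x_1$ and $x_2$ are
\[
j^2\alpha\,\partial_1\varphi=y_1+y_2,\qquad j^2\alpha\,\partial_2\varphi=\sigma(y_2+y_3).
\]
They imply $\partial_2\varphi\ge\frac\sigma2\partial_1\varphi$, contrary to~\eqref{eq:slope}. Therefore, for every $\alpha>0$,
\[
\norm{u-\ud}>c_jr_j=(\delta_j/2)^{(1+1/j)/\bar p}.
\]
As $\delta_j\to0$, the assertion follows.
\end{proof}

For $\nu<1/2$ and $\ell^p$-regularisation, Theorem~\ref{th:low} also determines the effect of sparsity, which was left open in~\cite[Sec.~7]{Gra20}. If $\ud$ has finite support and $P$ is the corresponding coordinate projection, then $pG(h)\ge\norm{h-Ph}^p$. Thus $\cR$ is essentially $p$-convex, and every $F\in\cF_\nu$ has the norm rate $\delta^{2\nu/(p-1+2\nu)}$. The test above, applied to finitely supported sequences in $\ker P$, excludes convexity exponents below $p$. If $\ud$ has infinite support, then the finitely supported sequences within that support exclude all exponents below $2$. The best guaranteed Bregman rates are therefore $\delta^{2\nu p/(p-1+2\nu)}$ in the first case and $\delta^{4\nu/(1+2\nu)}$ in the second.

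\subsection{Total variation regularisation}

Let $\Omega\subset\R^2$ be a bounded connected Lipschitz domain, $U$ the space of functions in $L^2(\Omega)$ with mean zero, and $\cR(u)=\abs{Du}(\Omega)$. The domain is dense and proper, so for $\nu>1/2$ the best guaranteed exponent is $1$.

Assume now that $\ud$ has infinite essential range. The functions $g=\psi(\ud)$ with $\psi$ Lipschitz and $\int_\Omega g=0$ form an infinite dimensional space. For small $\abs s$, the mapping $x\mapsto x+s\psi(x)$ is increasing, and the coarea formula shows that $\cR(\ud+sg)$ is affine in $s$. As $G\ge0$, we conclude that $G(sg)=0$ for these $s$. Thus $\cR$ is not essentially $p$-convex for any $p$. By Remark~\ref{re:low}, for $\nu<1/2$ and a generic operator, no parameter choice improves on the exponent $2\nu$.

\subsection{Huber regularisation}

Let $\cR(u)=\sum_i\phi(u_i)$ on $\ell^2(\N)$, where $\phi(t)=t^2/2$ for $\abs t\le1$ and $\phi(t)=\abs t-1/2$ otherwise. This term is not strictly convex, and for $\nu<1/2$ only the Bregman rate $\delta^{2\nu}$ is obtained in~\cite{Gra20}.

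Let $P$ be the projection onto the finitely many coordinates with $\abs{\ud_i}>1/2$. For $\norm h\le1$ we have
\[
\tfrac18\norm{h-Ph}^2\le G(h/2)\le G(h)\le\tfrac12\norm h^2.
\]
Hence $\cR$ is essentially $2$-convex, and no smaller exponent is possible. For $\nu<1/2$, every $F\in\cF_\nu$ and $\alpha\sim\delta^{2/(1+2\nu)}$, we obtain the rates of quadratic regularisation,
\[
\D_F(\alpha,z)\lesssim\delta^{\frac{4\nu}{1+2\nu}}\qquad\text{and}\qquad\norm{u_\alpha^\delta-\ud}\lesssim\delta^{\frac{2\nu}{1+2\nu}}.
\]

\section{Conclusion}

The rate that a source condition guarantees for all injective operators can be read off from the regularisation term near the true solution. Below $\nu=1/2$ it depends on convexity up to finitely many directions, and above $\nu=1/2$ on one-sided smoothness. Among densely defined terms, only continuous ones can have a guaranteed exponent above one. Our lower bounds leave room for better rates under additional assumptions on $F$, or under source conditions adapted to a Banach space as in~\cite{Hei,NHHKT}.

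Two points are not settled here. First, for $\nu>1/2$ the characterisation is exact only for the standard parameter choice. With arbitrary rules, we have shown that $(\frac{\kappa}{2-\kappa},\nu)$-smoothness is sufficient and $(\kappa,\nu)$-smoothness is necessary for the rate $\delta^\kappa$. Second, the necessity results for $\nu>1/2$ use the density of $\domain\cR$, and so they do not cover constraints such as non-negativity.

\begin{thebibliography}{99}

\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20 (2004), 1411--1421.

\bibitem{Fle} J.~Flemming. A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations. arXiv:1712.01499.

\bibitem{Gra13} M.~Grasmair. Variational inequalities and higher order convergence rates for Tikhonov regularisation on Banach spaces. \emph{J. Inverse Ill-Posed Probl.} 21 (2013), 379--394.

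\bibitem{Gra20} M.~Grasmair. Source conditions for non-quadratic Tikhonov regularisation. arXiv:2002.09336, version of February 2020.

\bibitem{GHS} M.~Grasmair, M.~Haltmeier, and O.~Scherzer. Sparse regularization with $l^q$ penalty term. \emph{Inverse Problems} 24 (2008), 055020.

\bibitem{Hei} T.~Hein. Tikhonov regularization in Banach spaces: improved convergence rates results. \emph{Inverse Problems} 25 (2009), 035002.

\bibitem{HKM} B.~Hofmann, S.~Kindermann, and P.~Math\'e. Penalty-based smoothness conditions in convex variational regularization. arXiv:1805.01320.

\bibitem{Mil} P.~Miller. Variational regularization theory based on image space approximation rates. arXiv:2009.00490.

\bibitem{Neu} A.~Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. \emph{SIAM J. Numer. Anal.} 34 (1997), 517--527.

\bibitem{NHHKT} A.~Neubauer, T.~Hein, B.~Hofmann, S.~Kindermann, and U.~Tautenhahn. Improved and extended results for enhanced convergence rates of Tikhonov regularization in Banach spaces. \emph{Appl. Anal.} 89 (2010), 1729--1743.

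\bibitem{Res} E.~Resmerita. Regularization of ill-posed problems in Banach spaces: convergence rates. \emph{Inverse Problems} 21 (2005), 1303--1314.

\bibitem{SH} B.~Sprung and T.~Hohage. Higher order convergence rates for Bregman iterated variational regularization of inverse problems. arXiv:1710.09244.

\bibitem{Val} T.~Valkonen. Regularisation, optimisation, subregularity. arXiv:2011.07575.

\end{thebibliography}

\end{document}
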